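# Fully Inclusion Monotonic McCormick Relaxations for Empty Arguments

Claude

*Autonomous unpublished manuscript*

**Abstract** Ye and Scott extended McCormick's rules to empty arguments, which represent infeasibility. They established inclusion monotonicity only between arguments that are nonempty or share the same bounds, and we show that their lower bounds can decrease after branching. We construct finite-valued convex and concave relaxations of factorable functions that are inclusion monotonic on all arguments and admit multivariate elementary operations. If the elementary relaxations are uniformly Lipschitz on the subintervals of a root interval, the new relaxations agree there with the multivariate McCormick relaxations on nonempty arguments, at an extra cost linear in the number of inputs. Under a local boundedness condition, a variant is at least as tight as that of Ye and Scott on every argument with bounds in the root interval. Some such restrictions are unavoidable. We characterize the rules on a root interval that have a fully monotonic extension, and prove that, with unrestricted bounds, no finite-valued, fully monotonic relaxation function for multiplication is as tight as McCormick's rule.

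**Keywords** McCormick relaxations · Inclusion monotonicity · Reduced space optimization · Constraint-based refinement

## 1 Introduction

McCormick's method [8] relaxes a factorable function by passing bounds and relaxation values through its elementary operations. It has since been developed into an arithmetic that accepts relaxations as inputs [12], equipped with a convergence theory [1, 10], and strengthened by the multivariate composition rule of Tsoukalas and Mitsos [9, 14]. These works assume that each argument is nonempty, meaning that some point lies between both its bounds and its relaxation values.

Refining relaxations with constraints produces empty arguments at infeasible points [15]. Ye and Scott [16] gave rules that remain finite, convex and concave at such points, and applied them in global dynamic optimization [17, 18]. Their main result [16, Theorem 22] concerns the resulting natural extension of a factorable function. It states that this map is a McCormick extension, is coherently concave, and preserves nonemptiness. It also states that tighter inputs give tighter outputs, provided that the two inputs are nonempty or have identical bounds. Our objective is to remove this proviso without sacrificing tightness.

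The excluded case arises in branch-and-bound, since branching changes the bounds and a refined node usually contains infeasible points. In §5.1, the lower bound obtained from the rules in [16] falls from $-1$ to $-3$ after one bisection. Those rules also use the classical product relaxation, which can be weaker than that of [14], and they have no rule for other multivariate operations.

Our construction sorts crossed relaxation values, clips them to the bounds, applies a rule for nonempty arguments, and adds a penalty. Its ingredients have precedents. Sorting is the passage from an improper to a proper interval in Kaucher arithmetic [7]. It is implicit in the min, max and mid forms of the classical rules, which lose convexity on empty arguments [16]. Optimization between inner relaxations underlies [13, 14]. The related implicit function relaxations of [2] take infinite values where the embedded problem is infeasible. Extension by infimal convolution with a norm is standard for convex Lipschitz functions [3, 6], and order-preserving Lipschitz extensions are studied in [11]. What is needed here is a family of convex extensions, one for each interval, that is ordered both in the relaxation values and across intervals. We show that one evaluation of the underlying rule supplies such a family.

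Section 2 develops the construction and proves that, on a root interval, it succeeds whenever any extension exists. Section 3 treats elementary operations and identifies the obstructions to retaining their full strength. The main result, Theorem 7, is in §4, along with the comparisons to [14, 16] and the hypotheses they need. Section 5 applies it to refinement, and §6 concludes.

## 2 Extended McCormick Analysis

Definitions 1 and 2 restate notions from [16] in a shorter notation. Inequalities, $\max$, $\min$, $|\cdot|$ and $t_+=\max(t,0)$ act componentwise. The set of nonempty compact intervals in $D\subset\mathbb R^n$ is $\mathbb ID$, and $w(X)$ is the largest side length of $X$.

**Definition 1** A *McCormick object* is a triple $\mathcal X=(X,a,b)$ with bounds $X=[x^{\rm L},x^{\rm U}]\in\mathbb{IR}^n$, convex relaxation value $a\in\mathbb R^n$ and concave relaxation value $b\in\mathbb R^n$. It is *empty* if $\mathrm{Encl}(\mathcal X)=\{x\in X:a\le x\le b\}$ is empty, and *proper* if $x^{\rm L}\le a\le b\le x^{\rm U}$. We write $\mathcal X_1\preceq\mathcal X_2$ if $X_1\subset X_2$, $a_1\ge a_2$ and $b_1\le b_2$. Finally,
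$$\mathrm{Cut}(\mathcal X)=(X,\bar a,\bar b),\qquad \bar a=\max(x^{\rm L},a),\quad \bar b=\min(x^{\rm U},b).$$

An *interval family* is a set $\mathbb B\subset\mathbb{IR}^n$ containing every subinterval of each of its members. The objects with bounds in $\mathbb B$ form $\mathbb{MB}$, and the proper ones form $\mathbb{PB}$. When $\mathbb B=\mathbb ID$, we write $\mathbb MD$ and $\mathbb PD$. All entries of an object are finite.

**Definition 2** Let $\mathcal F=(F,F^{\rm cv},F^{\rm cc})$ map $\mathbb{MB}$ or $\mathbb{PB}$ into $\mathbb{MR}^m$.

1. $\mathcal F$ is *coherently concave* if $F$ depends only on $X$ and, for each $X$, $F^{\rm cv}$ is convex and $F^{\rm cc}$ is concave in $(a,b)$.
2. $\mathcal F$ is *fully inclusion monotonic* if $\mathcal X_1\preceq\mathcal X_2$ implies $\mathcal F(\mathcal X_1)\preceq\mathcal F(\mathcal X_2)$. It is *coherently inclusion monotonic* if $F$ depends only on $X$ and this implication holds when $X_1=X_2$.
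3. $\mathcal F$ is a *McCormick extension* of $f$ if it maps $\langle x\rangle\equiv([x,x],x,x)$ to $\langle f(x)\rangle$ for all $x$ in the domain of $f$.
4. $\mathcal F$ is a *relaxation function* for $f$ if it is coherently concave, coherently inclusion monotonic, and $f(x)\in\mathrm{Encl}(\mathcal F(\mathcal X))$ whenever $x\in\mathrm{Encl}(\mathcal X)$.

*Remark 1* We use two observations from [16]. First, $x\in\mathrm{Encl}(\mathcal X)$ is equivalent to $\langle x\rangle\preceq\mathcal X$. Hence a coherently concave, fully inclusion monotonic McCormick extension is a relaxation function and preserves nonemptiness. Second, for a coherently concave and coherently inclusion monotonic map, $F^{\rm cv}$ and $-F^{\rm cc}$ are convex, nondecreasing in $a$ and nonincreasing in $b$. They therefore remain convex when a convex function is substituted for $a$ and a concave function for $b$.

We next specify the rules to be extended. Outputs are scalar, since vector outputs can be handled by components.

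**Definition 3** A *base rule* is a coherently concave, fully inclusion monotonic map $\mathcal F:\mathbb{PB}\to\mathbb{MR}$. A *completion* of $\mathcal F$ is a map on $\mathbb{MB}$ that has both properties and equals $\mathcal F$ on $\mathbb{PB}$.

**Definition 4** A vector $\rho\in\mathbb R^n_+$ is a *modulus* of a base rule on $X$ if both $\phi=F^{\rm cv}$ and $\phi=-F^{\rm cc}$ satisfy
$$|\phi(X,a,b)-\phi(X,a',b')|\le\rho^{\rm T}\max(|a-a'|,|b-b'|)\tag{1}$$
for all proper arguments with bounds $X$. A map $\rho:\mathbb B\to\mathbb R^n_+$ is *antitone* if $X_1\subset X_2$ implies $\rho(X_1)\ge\rho(X_2)$. It is a *gain* if, in addition, $\rho(X)$ is a modulus on $X$ for every $X\in\mathbb B$.

**Definition 5** The *violation* of $\mathcal X$ is $\nu=(\bar a-\bar b)_+$. Its *fold* is the proper object $\mathcal X^\circ=(X,a^\circ,b^\circ)$ with
$$(a_i^\circ,b_i^\circ)=\begin{cases}(\bar a_i,\bar b_i)&\text{if }\nu_i=0,\\ \big(\max(x_i^{\rm L},\bar b_i),\ \min(x_i^{\rm U},\bar a_i)\big)&\text{if }\nu_i>0.\end{cases}$$
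For a base rule $\mathcal F$ with gain $\rho$, the *folded rule* on $\mathbb{MB}$ is
$$\mathcal F_\rho(\mathcal X)=\Big(F(X),\ F^{\rm cv}(\mathcal X^\circ)+\rho(X)^{\rm T}\nu,\ F^{\rm cc}(\mathcal X^\circ)-\rho(X)^{\rm T}\nu\Big).\tag{2}$$

An object is nonempty exactly when $\nu=0$. The fold itself preserves neither convexity nor order, but both are restored when it is shifted by $\nu$.

**Lemma 1** *Let $\alpha=a^\circ+\nu$ and $\beta=b^\circ-\nu$. Then*
$$\alpha=\bar a+(x^{\rm L}-b)_+,\qquad \beta=\bar b-(a-x^{\rm U})_+.\tag{3}$$
*For fixed $X$, each of $\nu_i$, $\alpha_i$ and $-\beta_i$ is a convex function of $(a_i,b_i)$ and is 1-Lipschitz in the $\ell_1$ norm. If $\mathcal X_1\preceq\mathcal X_2$, each is at least as large at $\mathcal X_1$ as at $\mathcal X_2$.*

*Proof* We omit the index $i$. If $\nu=0$, then $x^{\rm L}\le\bar a\le\bar b\le x^{\rm U}$, so both positive parts in (3) vanish. If $\nu>0$, then
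$$\alpha=\max(x^{\rm L},\bar b)+\bar a-\bar b=\bar a+(x^{\rm L}-\bar b)_+=\bar a+(x^{\rm L}-b)_+,$$
where the last step uses $x^{\rm L}\le x^{\rm U}$. The calculation for $\beta$ is symmetric. The remaining claims can be read from (3) and the definition of $\nu$. □

**Lemma 2** *Let $\mathcal F$ be a base rule with modulus $\rho$ on $X$, and let $\phi$ be $F^{\rm cv}$ or $-F^{\rm cc}$. For every $\mathcal X$ with bounds $X$,*
$$\phi(\mathcal X^\circ)+\rho^{\rm T}\nu=\min_{x^{\rm L}\le s\le t\le x^{\rm U}}\Big[\phi(X,s,t)+\rho^{\rm T}\max(\nu,\ \alpha-s,\ t-\beta)\Big].\tag{4}$$

*Proof* Choose a feasible $(s,t)$, and put $s'=\min(s,a^\circ)$ and $t'=\max(t,b^\circ)$. The object $(X,s',t')$ is proper, and monotonicity gives $\phi(X,s',t')\le\phi(X,s,t)$. Applying (1) to $\mathcal X^\circ$ and $(X,s',t')$ then yields
$$\phi(\mathcal X^\circ)\le\phi(X,s,t)+\rho^{\rm T}\max(0,\ a^\circ-s,\ t-b^\circ).$$
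Adding $\rho^{\rm T}\nu$ shows that the left side of (4) is at most the bracket. Equality holds at $(s,t)=(a^\circ,b^\circ)$. □

**Theorem 1** *Let $\mathcal F$ be a base rule with gain $\rho$.*

1. *$\mathcal F_\rho$ is a completion of $\mathcal F$, and it equals $\mathcal F\circ\mathrm{Cut}$ on nonempty objects.*
2. *For $\Phi=F_\rho^{\rm cv}$ or $F_\rho^{\rm cc}$, every $X\in\mathbb B$, and all $a,b,a',b'\in\mathbb R^n$,*
$$|\Phi(X,a,b)-\Phi(X,a',b')|\le\rho(X)^{\rm T}(|a-a'|+|b-b'|).\tag{5}$$
3. *With $\gamma(X)=\sup_{y\in X}[F^{\rm cc}(X,y,y)-F^{\rm cv}(X,y,y)]$, every $\mathcal X\in\mathbb{MB}$ satisfies*
$$F^{\rm cc}_\rho(\mathcal X)-F^{\rm cv}_\rho(\mathcal X)\le\gamma(X)+\rho(X)^{\rm T}(\bar b-\bar a).\tag{6}$$

*Proof* On nonempty objects, $\nu=0$ and $\mathcal X^\circ=\mathrm{Cut}(\mathcal X)$. In general, both $F_\rho^{\rm cv}$ and $-F_\rho^{\rm cc}$ have the form (4). By Lemma 1, the bracket in (4) is jointly convex in $(a,b,s,t)$. Its minimum over the convex set of feasible $(s,t)$ is therefore convex in $(a,b)$.

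Now let $\mathcal X_1\preceq\mathcal X_2$. Every $(s,t)$ feasible in (4) for $X_1$ is feasible for $X_2$. Since $(X_1,s,t)\preceq(X_2,s,t)$, we have $F(X_1)\subset F(X_2)$ and $\phi(X_1,s,t)\ge\phi(X_2,s,t)$. The vectors $\rho(X)$ and $\max(\nu,\alpha-s,t-\beta)$ are nonnegative, and both are at least as large for $\mathcal X_1$ as for $\mathcal X_2$. Thus the minimum for $\mathcal X_1$ is at least that for $\mathcal X_2$. This proves Part 1.

By Lemma 1, the bracket satisfies (5) for each fixed $(s,t)$. So does its minimum, which proves Part 2.

For Part 3, use (1) to compare $\mathcal X^\circ$ with $(X,y,y)$, where $y=(a^\circ+b^\circ)/2$. This bounds the left side of (6) by
$$\gamma(X)+\rho(X)^{\rm T}(b^\circ-a^\circ-2\nu)=\gamma(X)+\rho(X)^{\rm T}(\beta-\alpha).$$
By (3), $\beta-\alpha\le\bar b-\bar a$. □

The last term in (6) is signed, so a sufficiently large weighted violation forces an empty output. The next result shows that, on a root interval $\Omega$, requiring a gain loses no generality.

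**Theorem 2** *Let $\Omega\in\mathbb{IR}^n$ and let $\mathcal F$ be a base rule on $\mathbb P\Omega$. The following are equivalent.*

1. *$\mathcal F$ has a completion.*
2. *For every $x\in\Omega$, there is $\lambda(x)\in[0,\infty)$ such that $\lambda(x)\mathbf 1$ is a modulus on every $X\in\mathbb I\Omega$ containing $x$.*
3. *$\mathcal F$ has a gain.*

*Proof* Condition 2 gives the gain $\rho(X)=\inf_{x\in X}\lambda(x)\mathbf 1$, and Condition 3 implies Condition 1 by Theorem 1.

Suppose that $\mathcal G$ is a completion, fix $x\in\Omega$, and let $\Phi$ be $G^{\rm cv}$ or $-G^{\rm cc}$. For $x\in X\subset\Omega$,
$$\Phi(\Omega,\cdot)\le\Phi(X,\cdot)\le\Phi([x,x],\cdot)\quad\text{on }\mathbb R^{2n}.$$
The outer two functions are finite and convex, hence continuous. Consequently, $|\Phi(X,\cdot)|\le M$ on $(\Omega\times\Omega)+[-1,1]^{2n}$ for some $M$ depending on $x$ but not on $X$. For distinct $q,q'\in\Omega\times\Omega$, put $q''=q'+(q'-q)/\|q'-q\|_\infty$. Convexity gives
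$$\frac{\Phi(X,q')-\Phi(X,q)}{\|q'-q\|_\infty}\le\Phi(X,q'')-\Phi(X,q')\le2M.$$
Taking $M$ large enough for both choices of $\Phi$ gives Condition 2 with $\lambda(x)=2M$. □

Folded rules grow at most linearly in $(a,b)$. To compare them with rules that grow faster, we allow an additional term. Call $\theta:\mathbb R_+\to\mathbb R_+$ a *penalty function* if it is convex and nondecreasing with $\theta(0)=0$. Define $\mathcal F_{\rho,\theta}$ by adding $\theta(\|\nu\|_\infty)$ to $F_\rho^{\rm cv}$ and subtracting it from $F_\rho^{\rm cc}$. By Lemma 1, Parts 1 and 3 of Theorem 1 also hold for $\mathcal F_{\rho,\theta}$.

**Proposition 1** *Let $\Omega\in\mathbb{IR}^n$ and let $\mathcal F$ be a base rule on $\mathbb P\Omega$ with gain $\rho$. Let $\mathcal G:\mathbb M\Omega\to\mathbb{MR}$ be coherently concave, coherently inclusion monotonic, and bounded on bounded sets. If $\mathcal F\preceq\mathcal G$ on $\mathbb P\Omega$, then $\mathcal F_{\rho,\theta}\preceq\mathcal G$ on $\mathbb M\Omega$ for some penalty function $\theta$.*

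*Proof* For $\tau\ge0$, set
$$\theta(\tau)=\sup\big[\Phi(X,s+\tau\mathbf 1,t-\tau\mathbf 1)-\Phi(X,s,t)\big],$$
where the supremum is over $(X,s,t)\in\mathbb P\Omega$ and $\Phi\in\{G^{\rm cv},-G^{\rm cc}\}$. Each bracket is a penalty function of $\tau$, and the supremum is finite by boundedness. Hence $\theta$ is a penalty function.

Given $\mathcal X$, take $\tau=\|\nu\|_\infty$. By (3), $a\le a^\circ+\tau\mathbf 1$ and $b\ge b^\circ-\tau\mathbf 1$. Therefore,
$$G^{\rm cv}(\mathcal X)\le G^{\rm cv}(X,a^\circ+\tau\mathbf 1,b^\circ-\tau\mathbf 1)\le G^{\rm cv}(\mathcal X^\circ)+\theta(\tau)\le F^{\rm cv}_{\rho,\theta}(\mathcal X).$$
The concave components are treated in the same way, and $F(X)\subset G(X)$ by hypothesis. □

## 3 Fully Monotonic Rules for Elementary Operations

One rule covers addition, multiplication, and all other library functions. We establish its properties first and then examine when it retains the strength of the envelopes.

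### 3.1 Composition with Multivariate Functions

Let $\mathcal L$ be a library of functions $u:B\subset\mathbb R^d\to\mathbb R$, where $B$ and $d$ depend on $u$.

**Assumption 1** For each $u\in\mathcal L$ and $X\in\mathbb IB$, an interval $U(X)=[u^{\rm L}(X),u^{\rm U}(X)]$ and functions $u^{\rm cv}(X,\cdot),u^{\rm cc}(X,\cdot):X\to\mathbb R$ are given with the following properties.

1. $U([x,x])=[u(x),u(x)]$, and $X_1\subset X_2$ implies $U(X_1)\subset U(X_2)$.
2. $u^{\rm cv}(X,\cdot)$ is convex, $u^{\rm cc}(X,\cdot)$ is concave, and $u^{\rm L}(X)\le u^{\rm cv}(X,\cdot)\le u\le u^{\rm cc}(X,\cdot)\le u^{\rm U}(X)$ on $X$.
3. If $X_1\subset X_2$, then $u^{\rm cv}(X_1,\cdot)\ge u^{\rm cv}(X_2,\cdot)$ and $u^{\rm cc}(X_1,\cdot)\le u^{\rm cc}(X_2,\cdot)$ on $X_1$.

*Remark 2* Data satisfying [16, Assumption 1] satisfy Assumption 1 after the relaxations are truncated to $\max(u^{\rm cv},u^{\rm L})$ and $\min(u^{\rm cc},u^{\rm U})$. Unlike in [16], no values outside $X$ are needed. For addition and multiplication, we use exact ranges and envelopes.

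**Definition 6** A *cap* for $u$ is an antitone map $r:\mathbb IB\to\mathbb R^d_+$, for example a constant. For $\mathcal X\in\mathbb MB$, put $\pi(\mathcal X,y)=r(X)^{\rm T}[(a-y)_++(y-b)_+]$ and define $\mathcal U=(U,U^{\rm cv},U^{\rm cc})$ by
$$U^{\rm cv}(\mathcal X)=\inf_{y\in X}[u^{\rm cv}(X,y)+\pi(\mathcal X,y)],\qquad U^{\rm cc}(\mathcal X)=\sup_{y\in X}[u^{\rm cc}(X,y)-\pi(\mathcal X,y)].\tag{7}$$

For a vector $r$, we call $g$ *$r$-Lipschitz* if $|g(y)-g(y')|\le r^{\rm T}|y-y'|$. A cap is *inactive* on $X$ if $u^{\rm cv}(X,\cdot)$ and $u^{\rm cc}(X,\cdot)$ are $r(X)$-Lipschitz.

**Theorem 3** *Under Assumption 1, $\mathcal U$ is a coherently concave, fully inclusion monotonic McCormick extension of $u$ on $\mathbb MB$. Its restriction to $\mathbb PB$ is a base rule with proper values and gain $r$, and $\mathcal U$ is the corresponding folded rule. If the cap is inactive on $X$, then*
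$$U^{\rm cv}(\mathcal X)=\min_{a^\circ\le y\le b^\circ}u^{\rm cv}(X,y)+r(X)^{\rm T}\nu,\qquad U^{\rm cc}(\mathcal X)=\max_{a^\circ\le y\le b^\circ}u^{\rm cc}(X,y)-r(X)^{\rm T}\nu.\tag{8}$$

*Proof* We argue for $U^{\rm cv}$; the arguments for $U^{\rm cc}$ are symmetric. The first bracket in (7) is bounded below by $u^{\rm L}(X)$ and is jointly convex in $(a,b,y)$. Its infimum is thus finite and convex in $(a,b)$. Passing from $\mathcal X_2$ to $\mathcal X_1\preceq\mathcal X_2$ shrinks the set of admissible $y$ and decreases neither term in the bracket. This gives full monotonicity.

If $\mathcal X$ is proper and $y\in[a,b]$, then $\pi(\mathcal X,y)=0$, so
$$u^{\rm L}(X)\le U^{\rm cv}(\mathcal X)\le u(y)\le U^{\rm cc}(\mathcal X)\le u^{\rm U}(X).$$
Hence the output is proper, and $\mathcal U(\langle x\rangle)=\langle u(x)\rangle$. For proper $\mathcal X$ we also have $\pi(\mathcal X,y)=r(X)^{\rm T}\max(0,a-y,y-b)$, which gives (1) with $\rho=r(X)$.

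Next, for any $\mathcal X$ and $y\in X$,
$$(a_i-y_i)_++(y_i-b_i)_+=(\bar a_i-y_i)_++(y_i-\bar b_i)_+=\nu_i+\mathrm{dist}(y_i,[a_i^\circ,b_i^\circ]).\tag{9}$$
The second equality is clear if $\nu_i=0$. Otherwise, the middle expression equals $\nu_i+\mathrm{dist}(y_i,[\bar b_i,\bar a_i])$, and the nearest point of $[\bar b_i,\bar a_i]$ lies in $[\bar b_i,\bar a_i]\cap X_i=[a_i^\circ,b_i^\circ]$. By (9), $\mathcal U$ has the form (2). If the cap is inactive, projecting $y$ onto $[a^\circ,b^\circ]$ does not increase the bracket, and (8) follows. □

On proper objects, (8) is the composition rule of Tsoukalas and Mitsos [14]. With envelopes, (7) is optimal for its Lipschitz constants on all objects, whether or not the cap is inactive.

**Theorem 4** *Suppose that $u^{\rm cv}(X,\cdot)$ and $u^{\rm cc}(X,\cdot)$ are the envelopes of $u$ on each $X$. If $\mathcal G$ is a relaxation function for $u$ on $\mathbb MB$ whose relaxation components satisfy (5) with $\rho=r$, then $G^{\rm cv}\le U^{\rm cv}$ and $G^{\rm cc}\ge U^{\rm cc}$ on $\mathbb MB$.*

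*Proof* The function $y\mapsto G^{\rm cv}(X,y,y)$ is a convex underestimator of $u$ on $X$, so it is at most $u^{\rm cv}(X,y)$. For $y\in X$, (5) and coherent monotonicity give
$$G^{\rm cv}(\mathcal X)\le G^{\rm cv}(X,\min(a,y),\max(b,y))+\pi(\mathcal X,y)\le u^{\rm cv}(X,y)+\pi(\mathcal X,y).$$
Take the infimum over $y$. The second inequality is symmetric. □

### 3.2 Binary Addition and Multiplication

For addition, the cap $(1,1)$ is always inactive. For multiplication on $X_1\times X_2$, fix $W>0$ and take
$$r(X)=\big(W+\mathrm{dist}(0,X_2),\ W+\mathrm{dist}(0,X_1)\big).\tag{10}$$
This map is antitone. The slopes of the bilinear envelopes in either variable are endpoints of the other interval, so the cap is inactive whenever $w(X)\le W$. The optimization problems in (8) are then the ones solved in closed form in [9, 14].

On wider intervals, the cap can weaken the relaxation. Some loss of this kind is unavoidable.

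**Theorem 5** *For $M\ge1$, let $X_M=[0,1]\times[0,M]$ and $\mathcal X_M=(X_M,(1,1),(1,1))$. McCormick's product rule gives the convex relaxation value $1$ at $\mathcal X_M$. In contrast, for every fully inclusion monotonic relaxation function $\mathcal G$ for multiplication on $\mathbb{MR}^2$, there is a constant $C$ such that*
$$G^{\rm cv}(\mathcal X_M)\le\frac{C}{M+1},\qquad\forall M\ge1.$$
*The rule (7) with cap (10) gives $\min(1,W/M)$, so this order is attained.*

*Proof* The convex envelope on $X_M$ is $(My_1+y_2-M)_+$, which equals $1$ at $(1,1)$. The function $g(y)=G^{\rm cv}(X_M,y,y)$ is convex on $\mathbb R^2$, and the enclosure property gives $g(1,0)\le0$ and $g(0,M)\le0$. Full monotonicity gives
$$g(2,1)\le C\equiv G^{\rm cv}\big(\{(0,0)\},(2,1),(2,1)\big),$$
which does not depend on $M$. The bound follows from the convex combination
$$(1,1)=\tfrac{M-1}{M+1}(1,0)+\tfrac1{M+1}(0,M)+\tfrac1{M+1}(2,1).$$

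For the last claim, $r(X_M)=(W,W)$. With $s=M(1-y_1)+|1-y_2|\ge0$, the first bracket in (7) is at least $(1-s)_++sW/M\ge\min(1,W/M)$. It equals $1$ at $y=(1,1)$ and $W/M$ at $y=(1-1/M,1)$. □

### 3.3 Envelopes on a Root Interval

Let $u$ be bounded on $\Omega\in\mathbb{IR}^d$. Denote its envelopes on $X\subset\Omega$ by $\mathrm{vex}_Xu$ and $\mathrm{cav}_Xu$. Together with $U(X)=[\inf_Xu,\sup_Xu]$, they satisfy Assumption 1. The *envelope rule* on $\mathbb P\Omega$ is
$$\mathcal X\mapsto\Big(U(X),\ \inf_{[a,b]}\mathrm{vex}_Xu,\ \sup_{[a,b]}\mathrm{cav}_Xu\Big).$$

**Theorem 6** *The envelope rule has a completion if and only if $u$ is Lipschitz on $\Omega$. For any bounded $u$ and constant cap $r$, the relaxation values in (7) differ from those of the envelope rule on $\mathbb P\Omega$ by at most*
$$\epsilon_r=\sup_{y,y'\in\Omega}\big[u(y)-u(y')-r^{\rm T}|y-y'|\big].$$

*Proof* Suppose that $u$ is $r$-Lipschitz. Recall that $\mathrm{vex}_Xu(y)$ is the infimum of $\sum_k\mu_ku(y^k)$ over finite convex combinations $y=\sum_k\mu_ky^k$ of points in $X$. Let $y,y+te_i\in X$ with $t>0$. Move the $i$th coordinate of each $y^k$ toward $x_i^{\rm U}$ by the fraction $t/(x_i^{\rm U}-y_i)$ of its distance from $x_i^{\rm U}$. The points stay in $X$, their mean becomes $y+te_i$, and the sum increases by at most $r_it$. For $t<0$, move toward $x_i^{\rm L}$ instead. It follows that $\mathrm{vex}_Xu$ is $r$-Lipschitz, and likewise so is $\mathrm{cav}_Xu$. The constant cap $r$ is therefore inactive, and Theorem 3 gives a completion.

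Conversely, suppose that a completion exists. Let $x$ be the lower corner of $\Omega$ and take $\lambda=\lambda(x)$ from Theorem 2. For $y\le y'$ in $\Omega$, both envelopes on $X=[x,y']$ are $\lambda\mathbf 1$-Lipschitz. They equal $u$ at the vertex $y'$ and enclose $u$ at $y$. Thus $|u(y)-u(y')|\le\lambda\|y-y'\|_1$. For an arbitrary pair, apply this bound twice, passing through $\min(y,y')$.

Finally, $\tilde u(y)=\inf_{y'\in\Omega}[u(y')+r^{\rm T}|y-y'|]$ is $r$-Lipschitz and satisfies $u-\epsilon_r\le\tilde u\le u$. Applying (8) to $\tilde u$ gives, for proper $\mathcal X$,
$$\inf_{[a,b]}\mathrm{vex}_Xu\ \ge\ U^{\rm cv}(\mathcal X)\ \ge\ \min_{[a,b]}\mathrm{vex}_X\tilde u\ \ge\ \inf_{[a,b]}\mathrm{vex}_Xu-\epsilon_r.$$
The concave estimate follows by replacing $u$ with $-u$. □

For continuous $u$, uniform continuity gives $\epsilon_r\to0$ as all components of $r$ tend to infinity. For the square root on $[0,c]$, $\epsilon_r\le\sup_{t\ge0}(\sqrt t-rt)=1/(4r)$.

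## 4 Natural McCormick Extension

We now compose the elementary rules on proper objects and fold the result once.

**Definition 7** An *$\mathcal L$-computational sequence* $\mathcal S$ consists of the factors $v_k=x_k$ for $k\le n$ and
$$v_k=u_k(v_{j(k,1)},\dots,v_{j(k,d_k)}),\qquad n<k\le N,$$
where $u_k\in\mathcal L$ has domain $B_k$ and $j(k,i)<k$. Its *natural function* is $f=v_N$. For an interval $X$, put $V_k(X)=X_k$ for $k\le n$, and for $k>n$ put
$$Y_k(X)=\prod_iV_{j(k,i)}(X),\qquad V_k(X)=U_k(Y_k(X)).$$
Let $\mathbb B_{\mathcal S}$ consist of those $X$ for which $Y_k(X)\subset B_k$ at every step, and let $\mathcal D_{\mathcal S}=\mathbb{MB}_{\mathcal S}$.

By Assumption 1.1, $\mathbb B_{\mathcal S}$ is an interval family, and it contains $[x,x]$ exactly when all factors are defined at $x$. For the libraries in [16], $\mathcal D_{\mathcal S}$ is the domain used there.

**Definition 8** Choose a cap $r_k$ for each $u_k$. For $k\le n$, put $\mathcal V_k(\mathcal X)=(X_k,a_k,b_k)$ and $\rho_k=e_k$. For $k>n$ and $\mathcal X\in\mathbb{PB}_{\mathcal S}$, put
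$$\mathcal V_k(\mathcal X)=\mathcal U_k\big(\mathcal V_{j(k,1)}(\mathcal X),\dots,\mathcal V_{j(k,d_k)}(\mathcal X)\big),\qquad \rho_k(X)=\sum_ir_{k,i}(Y_k(X))\,\rho_{j(k,i)}(X).\tag{11}$$
The *folded natural McCormick extension* $\mathcal F_{\mathcal S}:\mathcal D_{\mathcal S}\to\mathbb{MR}$ is given by (2) with $\mathcal F=\mathcal V_N$ and $\rho=\rho_N$.

**Theorem 7** *Let $\mathcal L$ satisfy Assumption 1, let $\mathcal S$ be an $\mathcal L$-computational sequence, and choose any caps.*

1. *$\mathcal F_{\mathcal S}$ is a McCormick extension of $f$ that is coherently concave and fully inclusion monotonic on all of $\mathcal D_{\mathcal S}$. In particular, it is a relaxation function for $f$ and preserves nonemptiness.*
2. *$\mathcal F_{\mathcal S}$ satisfies (5) and (6) with $\rho=\rho_N$.*
3. *If each $r_k$ is inactive on $Y_k(X)$, then $\mathcal F_{\mathcal S}$ agrees on nonempty objects with bounds $X$ with the multivariate McCormick relaxation of [14], formed from the same library data and evaluated at $\mathrm{Cut}(\mathcal X)$.*

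*Proof* We show by induction that $\mathcal V_k$ is a base rule with proper values, is a McCormick extension of $v_k$, and has gain $\rho_k$. This is immediate for $k\le n$.

Let $k>n$ and assume the claim for earlier factors. By Theorem 3, properness, full monotonicity and the McCormick extension property pass through the composition in (11). Coherent concavity does so by Remark 1. The map $\rho_k$ is antitone because $Y_k$ preserves inclusion, and sums and products of nonnegative antitone maps are antitone.

It remains to check (1). Take two proper objects with bounds $X$ and put $\delta=\max(|a-a'|,|b-b'|)$. By induction, each relaxation value of $\mathcal V_{j(k,i)}$ differs between them by at most $\rho_{j(k,i)}(X)^{\rm T}\delta$. Since $r_k(Y_k(X))$ is a modulus of $\mathcal U_k$, each relaxation value of $\mathcal V_k$ differs by at most $\rho_k(X)^{\rm T}\delta$. This completes the induction.

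Parts 1 and 2 now follow from Theorem 1 and Remark 1. In Part 3, $\mathcal F_{\mathcal S}(\mathcal X)=\mathcal V_N(\mathrm{Cut}(\mathcal X))$. All intermediate objects are proper, so every step is (8) with $\nu=0$. □

The next two results choose the caps so that nothing is lost on a root interval.

**Corollary 1** *Let Assumption 1 hold and let $\Omega\in\mathbb B_{\mathcal S}$. Suppose that, for each $k$, the functions $u_k^{\rm cv}(Y,\cdot)$ and $u_k^{\rm cc}(Y,\cdot)$ have a common Lipschitz constant over all $Y\subset Y_k(\Omega)$. Then there are constant caps for which Part 3 of Theorem 7 applies to every $X\subset\Omega$. Suppose also that, for some $C$ and all such $Y$,*
$$w(U_k(Y))\le Cw(Y),\qquad u_k^{\rm cc}(Y,\cdot)-u_k^{\rm cv}(Y,\cdot)\le Cw(Y)^2.$$
*Then there is $C'$ such that every $\mathcal X\in\mathbb M\Omega$, empty or not, satisfies*
$$F_{\mathcal S}^{\rm cc}(\mathcal X)-F_{\mathcal S}^{\rm cv}(\mathcal X)\le C'w(X)^2+\rho_N^{\rm T}(\bar b-\bar a).\tag{12}$$

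*Proof* Take the common Lipschitz constants as caps. Let $\gamma_k$ be the quantity $\gamma$ of Theorem 1 for $\mathcal V_k$, so that $\gamma_k=0$ for $k\le n$. Applying (6) and (8) to $\mathcal U_k$ gives
$$\gamma_k(X)\le Cw(Y_k(X))^2+\sum_ir_{k,i}\gamma_{j(k,i)}(X).$$
By induction, $w(Y_k(X))=O(w(X))$ and $\gamma_k(X)=O(w(X)^2)$, uniformly for $X\subset\Omega$. Now apply Part 2 of Theorem 7. □

Inequality (12) carries the second-order estimates of [1, 10] over to empty inputs. With constant caps, $\rho_N$ is computed only once. An evaluation on $\mathbb M\Omega$ then consists of one multivariate McCormick evaluation and $O(n)$ further operations.

**Corollary 2** *Let $\mathcal S$ consist of additions, multiplications and univariate functions with data satisfying [16, Assumption 1], and let $\mathcal G$ be its natural McCormick extension from [16]. Let $\Omega\in\mathbb B_{\mathcal S}$. Suppose that, for each univariate $u_k$ and each $R>0$, the values $u_k^{\rm cv}(Y,y)$ and $u_k^{\rm cc}(Y,y)$ are bounded over $Y\subset Y_k(\Omega)$ and $|y|\le R$. Using the data in Remark 2, there are constant caps and a penalty function $\theta$ such that $(\mathcal V_N)_{\rho_N,\theta}$ has all properties in Part 1 of Theorem 7 and*
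$$(\mathcal V_N)_{\rho_N,\theta}(\mathcal X)\preceq\mathcal G(\mathcal X),\qquad\forall\mathcal X\in\mathbb M\Omega.$$

*Proof* The univariate relaxations in [16] are convex or concave on all of $\mathbb R$. As in the proof of Theorem 2, the boundedness hypothesis makes them uniformly Lipschitz on $Y_k(\Omega)$, and truncation preserves this. The envelopes of sums and products are also uniformly Lipschitz there. Choose constant caps that are inactive on all $Y\subset Y_k(\Omega)$.

We verify the hypotheses of Proposition 1. By [16, Theorem 22], $\mathcal G$ and its elementary rules $\hat{\mathcal U}_k$ are coherently concave and coherently inclusion monotonic. At $(Y,y,y)$ with $y\in Y$, each $\hat{\mathcal U}_k$ returns the untruncated library relaxations at $y$. Thus, for proper $(Y,a,b)$ and every $y\in[a,b]$,
$$\hat U_k^{\rm cv}(Y,a,b)\le\hat U_k^{\rm cv}(Y,y,y)\le u_k^{\rm cv}(Y,y).$$
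Together with the concave analogue and (8), this gives $\mathcal U_k\preceq\hat{\mathcal U}_k$ on proper objects with $Y\subset Y_k(\Omega)$. Both methods compute the same bounds. Induction using the coherent monotonicity of $\hat{\mathcal U}_k$ therefore gives $\mathcal V_N\preceq\mathcal G$ on $\mathbb P\Omega$.

The sum and product rules in [16] are continuous in all entries, hence bounded on bounded sets. Their univariate convex rule is
$$u^{\rm cv}(Y,\min(\bar b,m))+u^{\rm cv}(Y,\max(\bar a,m))-u^{\rm cv}(Y,m),$$
where $m$ minimizes $u^{\rm cv}(Y,\cdot)$ and a limit is taken if $m=\pm\infty$. If $m$ lies between $\bar a$ and $\bar b$, so do all three arguments. Otherwise, two terms cancel and the remaining argument is $\bar a$ or $\bar b$. The concave rule has the same form. Hence $\mathcal G$ is bounded on bounded subsets of $\mathbb M\Omega$, and Proposition 1 supplies $\theta$. Adding this penalty preserves Part 1 of Theorem 7 on $\mathcal D_{\mathcal S}$ by Lemma 1. □

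*Remark 3* The boundedness hypothesis holds for the data tabulated in the supplement to [16], with the thresholds suggested there and degenerate secants read as tangents, provided that $0\notin Y_k(\Omega)$ for each square root.

## 5 A Monotonic Relaxation Refinement Operation

Consider constraints in the form $x=h(x)$, where $h$ is factorable. This includes rearranged linear equations, as used in [16]. Let $\mathcal F_{\mathcal S}$ and $\mathcal H$ be folded natural extensions of an objective $f$ and of $h$, both defined on $\mathbb M\Omega$. Put
$$I(\mathcal X)=\big(X\cap H(X),\ \max(a,H^{\rm cv}(\mathcal X)),\ \min(b,H^{\rm cc}(\mathcal X))\big).$$
We leave $I(\mathcal X)$ undefined when $X\cap H(X)=\emptyset$. This condition depends only on $X$.

Let $x(p)$ be the dependent variables in a reduced-space problem, and call $p$ *feasible* if $x(p)=h(x(p))$. A *node* is a convex set $P$ with a map $\mathcal X(p)=(X,a(p),b(p))\in\mathbb M\Omega$ such that $a$ is convex, $b$ is concave, and $x(p)\in\mathrm{Encl}(\mathcal X(p))$ for every feasible $p\in P$.

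**Theorem 8** *Let $(P_1,\mathcal X_1)$ and $(P_2,\mathcal X_2)$ be nodes with $P_1\subset P_2$ and $\mathcal X_1(p)\preceq\mathcal X_2(p)$ on $P_1$. Fix a number $\ell\ge0$ of refinement steps. If $I^\ell\circ\mathcal X_1$ is undefined, then $P_1$ contains no feasible point. Otherwise, $g_j=F_{\mathcal S}^{\rm cv}\circ I^\ell\circ\mathcal X_j$ is defined, finite and convex on $P_j$ for $j=1,2$. It underestimates $f(x(p))$ at feasible points, and*
$$\inf_{P_1}g_1\ge\inf_{P_2}g_2.$$

*Proof* If $x=h(x)$ and $x\in\mathrm{Encl}(\mathcal X)$, then Theorem 7 gives $x\in\mathrm{Encl}(\mathcal H(\mathcal X))$. Hence $I(\mathcal X)$ is defined and encloses $x$. Iterating proves the first claim. With Remark 1, it also shows that $I$ maps nodes to nodes whenever it is defined.

Suppose that $\mathcal X\preceq\mathcal X'$ and $I(\mathcal X)$ is defined. Full monotonicity of $\mathcal H$ shows that $I(\mathcal X')$ is defined and $I(\mathcal X)\preceq I(\mathcal X')$. Iterating and applying $\mathcal F_{\mathcal S}$ gives $g_1\ge g_2$ on $P_1$. Convexity and validity follow from Theorem 7 and Remark 1. □

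Adding a nonnegative constant to a gain produces another gain. Under a Slater condition, the usual exact penalty argument [4, 5] then shows that empty objects need not weaken the lower bound at all.

**Proposition 2** *Let $(P,\mathcal X)$ be a node and let $P^\circ=\{p\in P:\mathcal X(p)\text{ is nonempty}\}$. Suppose that some $p_0\in P$ satisfies $\bar b_i(p_0)-\bar a_i(p_0)\ge\sigma>0$ for every $i$ such that $\nu_i$ is not identically zero on $P$. If $\rho_N$ is replaced by $\rho_N+\kappa\mathbf 1$ with $\kappa\ge w(V_N(X))/\sigma$, then $F_{\mathcal S}^{\rm cv}\circ\mathcal X$ has the same infimum on $P$ as on $P^\circ$.*

*Proof* Let $g=F_{\mathcal S}^{\rm cv}\circ\mathcal X$ before the replacement, and let $m=\inf_{P^\circ}g$. Since $\mathcal V_N$ has proper values, $g$ maps $P^\circ$ into $V_N(X)$. Hence $g(p_0)-m\le\kappa\sigma$.

Choose $p$ with $\tau=\|\nu(p)\|_\infty>0$. Since $\bar b-\bar a$ is concave, $(\sigma p+\tau p_0)/(\sigma+\tau)\in P^\circ$. Convexity of $g$ gives
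$$g(p)\ge m-\frac\tau\sigma\,(g(p_0)-m)\ge m-\kappa\tau.$$
The replacement adds at least $\kappa\tau$ at $p$ and changes nothing on $P^\circ$. □

### 5.1 A Branching Example

Consider minimizing $f(x)=4x_1-x_2^2$ with $x_1(p)=x_2(p)=p$, subject to $x_2\ge0$. Let $P=[-1,c]$, where $c=3$ gives the root node and $c=1$ gives its left child after bisection. The optimal value is $0$ on both nodes. Writing the constraint as $x_2=\max(x_2,0)$ and refining once with envelopes gives the objects
$$\big([-1,c],\,p,\,p\big)\ \text{ for }x_1,\qquad \big([0,c],\,\max(p,0),\,p\big)\ \text{ for }x_2.$$
The second object is empty for $p<0$. At each $p\in[-1,1]$, the child's objects precede the root's in the order $\preceq$.

The rules and library in [16] overestimate $x_2^2$ by the secant value $cp$, including for $p<0$. Their convex relaxation of the objective is therefore $(4-c)p$. Its minimum is $-1$ on the root and $-3$ on the child, so those rules are not fully inclusion monotonic.

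For the folded extension, use the caps $4$ for scaling, $6$ for squaring, $1$ for negation and $(1,1)$ for addition. All are inactive, and (11) gives $\rho_N=(4,6)$. For $p<0$, the object for $x_2$ has fold $([0,c],0,0)$ and violation $-p$, so (2) gives $4p+6(-p)=-2p$. The convex relaxation on $P$ is
$$\max\big((4-c)p,\ -2p\big).$$
Its minimum is the optimal value $0$ on both nodes, without an explicit constraint in the lower bounding problem.

## 6 Conclusion

Folding gives a natural McCormick extension that has every property in [16, Theorem 22], is fully inclusion monotonic on its entire domain, and accepts multivariate operations. These conclusions need only Assumption 1. On a root interval, uniform Lipschitz continuity of the library relaxations ensures agreement with multivariate McCormick relaxations on nonempty objects. Under local boundedness, an additional convex penalty makes the extension at least as tight as that of [16] on all objects with bounds in that interval. Theorems 2, 5 and 6 show that a Lipschitz condition and some restriction on the intervals are needed if full monotonicity is to come without a loss of tightness. The effect on solver running times has not been tested.
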